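# Minimax Sanitization of Backdoor Policies for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor policy can be sanitized by projecting observations onto the top $d$ principal directions of its clean states, provided triggers avoid those directions. The known guarantee needs the value of $d$, an eigengap, and a clean sample size proportional to the ambient dimension. We ask which of the $d$ safe directions can be defended at all with $n$ clean samples. We find that triggers of size $B$ also compromise every direction whose variance $\lambda_i$ is within $B\sqrt{\lambda_{d+1}/n}$ of $\lambda_{d+1}$. For every spectrum and every $n\gtrsim d^2$, the minimax loss of sanitizing an $L$-Lipschitz policy over effective horizon $H$ is, up to constants, $\min\{H,LH^2\mathcal R\}$, where

$$
\mathcal R^2=\sum_{i>d}\lambda_i+\sum_{i\le d}\lambda_i\min\Big\{1,\frac{B^2\lambda_{d+1}}{n(\lambda_i-\lambda_{d+1})^2}\Big\}.
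$$

Clipping in the empirical eigenbasis nearly attains this rate without knowing $d$, $B$ or the spectrum. Its logarithmic overhead is unavoidable.

## 1 Motivation

Bharti, Zhang, Singla and Zhu [1] consider a user who downloads a policy that is optimal on clean states but misbehaves when an attacker adds a trigger. Their triggers lie in the low-variance eigenspace of the clean state covariance. Their defense projects onto an estimate of its complement, the *safe subspace*.

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues, $\sigma^2=\sum_{i>d}\lambda_i$ and $\delta_*=\lambda_d-\lambda_{d+1}$. At constant confidence, they bound the loss by $LH^2\sigma+\epsilon$ when

$$
n\gtrsim \frac{D\lambda_1^2}{\delta_*^2}\cdot\frac{dB^2L^2H^4}{\epsilon^2}. \tag{1}
$$

This treats the safe subspace as a single object, to be recovered whole. But the spectrum is generated by the attacker's own policy, so there need not be a gap at the place where the triggers begin. Without one, (1) is vacuous and the data do not reveal $d$. How much of the safe subspace can then be defended, and must the defender know where it ends?

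We prove three results.

1. Projection onto a suitably *smaller* subspace has a guarantee that needs no eigengap and has no factor of $D$ (Theorem 1).
2. A single clipping rule competes with every choice of $d$, and also covers triggers that lie in no subspace (Theorem 2).
3. For $n\gtrsim d^2$, no sanitizer improves on Theorem 1 by more than a constant factor, whatever the spectrum (Theorem 3). The overhead in Theorem 2 is also necessary (Proposition 4).

## 2 Related Work

To our knowledge, (1) is still the best guarantee in this model, and no minimax lower bound was known. Uddin et al. [2] recently applied the guarantee of [1] to radio networks. Vyas et al. [3] and Rathbun et al. [4] construct triggers that evade the projection by overlapping the retained directions. Newer test-time defenses [5, 6] use planning or detection and do not address the statistical limits of sanitization.

The closest mathematics concerns principal component analysis. Loukas [7] bounds overlaps between individual sample and population eigenvectors. The gap-free Wedin theorem of Allen-Zhu and Li [8] compares eigenspaces of different ranks. We borrow that idea, but their bound involves the norm of the entire covariance error, which is too coarse for $\mathcal R$. Fixed linear functionals of eigenvectors are studied in [9, 10], relative perturbation and reconstruction bounds in [11, 12], and spectrum-dependent lower bounds in [13]. These works concern estimating eigenspaces or reconstructing clean data. Our task is to recover a corrupted state, and our lower bound covers nonlinear rules that estimate no eigenspace.

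The keep-or-discard form of $\mathcal R$ recalls minimax estimation over hyperrectangles [14]. Clipping internal activations is an existing empirical backdoor defense [15]. Theorem 3 uses Assouad's method, and Proposition 4 uses the change-of-measure argument of Brown and Low [16].

## 3 A Formal Definition of the Sanitization Problem

The environment is an MDP with states in $\mathbb R^D$, discrete actions, rewards in $[0,1]$ and discount $\gamma$. Put $H=1/(1-\gamma)$. Without triggers, the backdoor policy $\pi^\dagger$ attains the optimal value $V^*$. Its discounted occupancy $\nu$ is centered, with covariance $\Sigma=\sum_i\lambda_iu_iu_i^\top$. Repeated eigenvalues are allowed.

Let $P_k$ be the projector onto $E_k=\mathrm{span}(u_1,\dots,u_k)$, and let $P_k^\perp=I-P_k$. The safe subspace is $E_d$, where $1\le d<D$. At time $t$ the agent observes $s_t+f_t$. The trigger $f_t$ is computed by a function $f$ of all states and actions so far. Rewards and transitions use the true state.

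**Assumption 1.** For $s\sim\nu$ and every $x$, $\|\langle x,s\rangle\|_{\psi_2}\le K\sqrt{x^\top\Sigma x}$.

**Assumption 2.** For all $s,s'$, $\|\pi^\dagger(s)-\pi^\dagger(s')\|_1\le L\|s-s'\|$.

**Assumption 3.** The function $f$ is fixed before the clean samples are drawn and takes values in $E_d^\perp$. However actions are chosen, $\mathbb E\|f_t\|\le B$ for all $t$. We normalize $B^2\ge\operatorname{tr}\Sigma$.

These follow [1], with the eigengap and bounded-support conditions dropped. There $B$ bounds the whole observation, clean part included, which is the reason for our normalization. Throughout, $c$ and $C$ are positive constants that depend only on $K$.

**Goal of the defender.** From $n$ independent samples of $\nu$, the defender builds a *sanitizer* $\phi:\mathbb R^D\to\mathbb R^D$ and then draws actions from $\pi^\dagger(\phi(s_t+f_t))$. We write $\mathrm{Loss}(\phi,f)$ for $V^*$ minus the resulting value.

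**The rate.** Write $\lambda=\lambda_{d+1}$ and $h_i=\lambda_i-\lambda$. For a sample size $m$, define

$$
g=B\sqrt{\lambda/m},\qquad r_i=\lambda_i\min\{1,g^2/h_i^2\}\quad(i\le d),
$$

with $r_i=\lambda_i$ when $h_i=0$, and

$$
\mathcal R_d(m)^2=\sigma^2+\sum_{i\le d}r_i,\qquad
\bar{\mathcal R}_d(m)^2=\mathcal R_d(m)^2+\frac{d^2}{m}\max_{i\le d}r_i .
$$

For $m\ge d^2$, the two rates differ by a factor of at most $\sqrt2$.

For intuition, the $i$th sample eigenvector tilts toward $u_{d+1}$ by about $\sqrt{\lambda_i\lambda/m}/h_i$. A trigger of size $B$ therefore moves that coordinate by $\sqrt{\lambda_i}\,g/h_i$. When $h_i<g$, this exceeds the cost $\sqrt{\lambda_i}$ of discarding the coordinate.

As an example, take Gaussian states with $\Sigma=\mathrm{diag}(1,\lambda,\lambda)$, $0<\lambda\le1/2$ and $d=2$. By symmetry, the empirical rank-two projection lets through, on average, at least half the length of the trigger $Bu_3$, however large $n$ is. Yet $\mathcal R_2(n)^2\le2\lambda+4B^2\lambda/n$, which vanishes with $\lambda$.

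## 4 Sanitization Algorithms and Guarantees

Let $\hat\Sigma=\sum_i\hat\lambda_i\hat u_i\hat u_i^\top$ be the empirical second-moment matrix, with eigenvalues in decreasing order. Let $\hat P_k$ project onto its first $k$ eigenvectors.

> **Algorithm 1: Spectral clipping at level $\ell\ge1$**
>
> 1. Compute the eigendecomposition of $\hat\Sigma$ from the clean samples.
> 2. Given an observation $y$, clip each coordinate $\langle\hat u_i,y\rangle$ to the interval $[-\ell\hat\lambda_i^{1/2},\ell\hat\lambda_i^{1/2}]$.
> 3. Pass the resulting vector $\phi_\ell(y)$ to $\pi^\dagger$.

Fix $\delta\in(0,1)$, and put $p=\log(8/\delta)$ and $m=n/p$. Let $C_0,C_1\ge1$ be sufficiently large constants depending only on $K$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $m\ge C_0d$. Let*

$$
k=\#\{i\le d:\ h_i>C_1(g+\sigma^2/m)\}.
$$

*With probability at least $1-\delta$,*

$$
\mathrm{Loss}(\hat P_k,f)\le CLH^2\,\bar{\mathcal R}_d(m).
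$$

*If $f$ may depend on the clean samples, the same holds with $g=B\sigma/\sqrt m$ in the definitions of $k$ and $\bar{\mathcal R}_d$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, except that $f$ may take any values in $\mathbb R^D$. Let $b_d=(1-\gamma)\sum_t\gamma^t\,\mathbb E\|P_df_t\|$, evaluated along clean trajectories of $\pi^\dagger$. With probability at least $1-\delta$,*

$$
\mathrm{Loss}(\phi_\ell,f)\le CLH^2\Big[\min_{1\le d<D,\ d\le m/C_0}\big(\ell\,\bar{\mathcal R}_d(m)+b_d\big)+e^{-c\ell^2}\sqrt{\operatorname{tr}\Sigma}\Big].
$$

We record some consequences. The first two use $\bar{\mathcal R}_d^2\le\sigma^2+2d\max_ir_i$.

- **No eigengap.** Always $r_i\le\lambda+g\le2\lambda+B^2/m$. So Theorem 1 gives loss at most $CLH^2\sqrt{\sigma^2+d\lambda}+\epsilon$ once
$$n\ge Cd\,(1+B^2L^2H^4/\epsilon^2)\log(8/\delta).$$
- **With an eigengap.** Since $r_i\le\lambda_dg^2/\delta_*^2$, the loss is at most $CLH^2\sigma+\epsilon$ once
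$$n\ge Cd\Big(1+\frac{\lambda_d\lambda_{d+1}}{\delta_*^2}\cdot\frac{B^2L^2H^4}{\epsilon^2}\Big)\log(8/\delta).$$
At the price of a constant on the approximation term, the factor $D\lambda_1^2$ in (1) becomes $\lambda_d\lambda_{d+1}$. If the attacker sees the samples, it becomes $\lambda_d\sigma^2$.
- **A smooth spectrum.** Let $\lambda_i=i^{-2}$ and $D\ge2d$. At constant confidence, loss $O(LH^2\sigma)$ takes $O(B^2d^2)$ samples. Bound (1) asks for order $DB^2d^8$.
- **No knowledge of $d$.** Subspace triggers have $b_d=0$. With $\ell=C\sqrt{\log n}$, the last term in the bracket of Theorem 2 is at most $\sqrt{\operatorname{tr}\Sigma}/n$.

**Proof of Theorems 1 and 2.** First let $f$ satisfy Assumption 3. Write $Q=\hat P_k$, $\Delta=\hat\Sigma-\Sigma$ and $\tau=\sum_{i>k}\lambda_i$, and abbreviate the rates to $\mathcal R$ and $\bar{\mathcal R}$.

By Lemma 1 in the Appendix, it suffices to bound $\mathbb E_{s,v}\|\phi(s+v)-s\|$. Here $(s,v)$ is independent of the samples, $s\sim\nu$, $v\in E_d^\perp$ and $\mathbb E\|v\|\le B$.

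Clipping is 1-Lipschitz and commutes with $Q$, so

$$
\|\phi_\ell(s+v)-s\|\le
\underbrace{\|(I-Q)s\|}_{\rm(I)}+\underbrace{\|Qv\|}_{\rm(II)}
+\underbrace{\|(I-Q)\phi_\ell(s+v)\|}_{\rm(III)}+\underbrace{\|\phi_\ell(Qs)-Qs\|}_{\rm(IV)}. \tag{2}
$$

The projection error $\|Q(s+v)-s\|$ is at most (I) + (II). We work on the event $G$ of Lemma 3.

*Terms (I), (III) and (IV).* Lemma 3(a) gives $\mathbb E_s{\rm(I)}\le C\mathcal R$ and

$$
{\rm(III)}\le\ell\Big(\sum_{i>k}\hat\lambda_i\Big)^{1/2}\le C\ell\mathcal R .
$$

For $i\le k$, Lemma 3(d) gives $\hat u_i^\top\Sigma\hat u_i\le6\hat\lambda_i$. Integrating the sub-Gaussian tail,

$$
\mathbb E_s\big(|\langle\hat u_i,s\rangle|-\ell\hat\lambda_i^{1/2}\big)_+^2\le Ce^{-c\ell^2}\,\hat u_i^\top\Sigma\hat u_i .
$$

Summing over $i$ yields $\mathbb E_s{\rm(IV)}\le Ce^{-c\ell^2}\sqrt{\operatorname{tr}\Sigma}$.

*Term (II).* For a vector $Z$ that depends on the samples, write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. Since $p\ge2$, we have $\|Z\|_p^2\le\sum_i\|u_i^\top Z\|_p^2$. We claim that

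$$
\|\mathbf 1_G\,Qx\|_p\le C\bar{\mathcal R}/B\qquad\text{for each fixed }x\in E_d^\perp\text{ with }x^\top\Sigma x\le\lambda. \tag{3}
$$

This includes every unit vector of $E_d^\perp$. The claim is trivial for $k=0$, so let $k\ge1$.

We subtract the first-order tilt and represent the remainder exactly. Define a linear map on $E_d^\perp$ by

$$
Xx=\sum_{i\le k}u_i\,u_i^\top\Delta(\lambda_iI-\Sigma)^{-1}x,
$$

with the inverses taken on $E_d^\perp$. On this subspace $\Sigma X-X\Sigma=P_k\Delta$, and hence

$$
\hat\Sigma(I-X)-(I-X)\Sigma=P_k^\perp\Delta-\Delta X .
$$

Put $x_t=e^{t(\Sigma-\lambda I)}x$ and $T_t=e^{-t(\hat\Sigma-\lambda I)}Q$. Then $\|x_t\|\le\|x\|$ and $x_t^\top\Sigma x_t\le\lambda$. On $G$, Lemma 3(c) gives $\|T_t\|\le e^{-th_k/2}$. Differentiating $T_t(I-X)x_t$ and integrating over $t\ge0$ gives

$$
Qx=QXx+\int_0^\infty T_tP_k^\perp\Delta x_t\,dt-\int_0^\infty T_t\Delta Xx_t\,dt. \tag{4}
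$$

Recall that $h_i>g$ for $i\le k$. By Lemma 2(a), for all $t\ge0$,

$$
\|u_i^\top\Delta x_t\|_p^2\le\frac{C\lambda_ig^2}{B^2}\quad(\text{all }i),\qquad
\|u_i^\top Xx_t\|_p^2\le\frac{Cr_i}{B^2}\quad(i\le k). \tag{5}
$$

So the first term of (4) has $L^p$ norm at most $C\mathcal R/B$. By Minkowski's inequality, the second, restricted to $G$, has norm at most $Cg\sqrt\tau/(Bh_k)\le C\mathcal R/B$.

For the third term, let $S=\Sigma+\lambda_kI$ and $N=\operatorname{tr}(\Sigma S^{-1})$. Then

$$
\|T_t\Delta Xx_t\|\le\|T_tS^{1/2}\|\;\|S^{-1/2}\Delta S^{-1/2}\|\;\|S^{1/2}Xx_t\| .
$$

By Lemma 3(c,d), the first factor is at most

$$
\sqrt6\sup_{a\ge h_k/2}\sqrt{\lambda+a}\;e^{-ta}\le\sqrt6\,\big(\sqrt\lambda+t^{-1/2}\big)e^{-th_k/4},
$$

whose integral is at most $C\sqrt{\lambda_k}/h_k$. The second factor is at most $C\sqrt{N/m}$ by Lemma 3(b). The last is controlled by (5). Thus the squared $L^p$ norm of the third term, restricted to $G$, is at most

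$$
\frac C{B^2}\cdot\frac{\lambda_kN}{mh_k^2}\sum_{i\le k}\lambda_ir_i .
$$

Since $\lambda_i^2\le2\lambda\lambda_i+h_i^2$, we have $\lambda_ir_i\le2\lambda r_i+g^2$. Also $\lambda_kN\le B^2$, $N\le d+\sigma^2/\lambda_k$ and $r_k\le\lambda_k$. Therefore

$$
\frac{\lambda_kN}{mh_k^2}\sum_{i\le k}\lambda_ir_i
\le\frac{2g^2}{h_k^2}\sum_{i\le k}r_i+\frac{dN}{m}r_k
\le2\sum_{i\le k}r_i+\frac{d^2}{m}r_k+\frac dm\sigma^2\le2\bar{\mathcal R}^2 .
$$

This proves (3).

*Combining the bounds.* By (3), independence and Minkowski's inequality, $\mathbf 1_G\,\mathbb E_v\|Qv\|$ has $L^p$ norm at most $C\bar{\mathcal R}$. By Markov's inequality, it exceeds $eC\bar{\mathcal R}$ with probability at most $e^{-p}$. All four bounds therefore hold except with probability $4e^{-p}\le\delta$. This proves the first part of Theorem 1.

For Theorem 2, fix the minimizing $d$, which does not depend on the samples. Replacing $v$ by $P_d^\perp v$ changes $\phi_\ell(s+v)$ by at most $\|P_dv\|$, whose mean is $b_d$. Now apply (2) to $P_d^\perp v$.

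Finally, suppose $f$ depends on the samples. Only term (II) is affected. If $\lambda=0$, then (3) gives $QP_d^\perp=0$ on $G$. Otherwise run the argument with $B'=B\sigma/\sqrt\lambda\ge B$, which gives $g=B\sigma/\sqrt m$. Applying (3) to multiples of $u_j$ for $j>d$ shows that

$$
\big\|\mathbf 1_G\|QP_d^\perp\|_F\big\|_p^2\le C\sum_{j>d}\frac{\lambda_j}{\lambda}\frac{\bar{\mathcal R}^2}{B'^2}=\frac{C\bar{\mathcal R}^2}{B^2}.
$$

Markov's inequality now bounds (II) for all triggers simultaneously. $\square$

**Computational complexity.** Algorithm 1 needs one SVD of the data, in time $O(nD\min\{n,D\})$. Each observation then takes time $O(D\min\{n,D\})$.

## 5 Lower Bounds

### 5.1 Optimality for every spectrum

**Theorem 3.** *Fix any spectrum, $1\le d<D$, $n\ge1$, $L>0$, $\gamma$, and $B^2\ge\sum_i\lambda_i$. Consider any rule for building a sanitizer, even one that knows these parameters and the policy. There is an instance satisfying Assumptions 1–3, with Gaussian clean states of this spectrum, on which*

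$$
\mathrm{Loss}(\phi,f)\ge c\min\{H,\ LH^2\mathcal R_d(n)\}
$$

*with probability at least $1/48$. Here $c$ is absolute. If the sanitizer may also use earlier observations of the episode, the same holds with $r_i=\lambda_i\min\{1/H,g^2/h_i^2\}$.*

The loss never exceeds $H$. So for $n\ge Cd^2$, Theorems 1 and 3 determine the minimax loss at confidence $0.99$ up to constants. If also $\delta_*\ge g\sqrt H$, memory does not help.

**Proof.** Assume $\lambda>0$, since otherwise the bound is zero. Put $M=1$ without memory and $M=H$ with memory. Set $r_i=\lambda_i\min\{1/M,g^2/h_i^2\}$ with $g=B\sqrt{\lambda/n}$, and $\mathcal R^2=\sigma^2+\sum_ir_i$.

We use only the first $T=\lceil H/2\rceil\le H$ steps, so each sanitized state $\hat s_t$ depends on at most $M$ observations. Let the states $s_t$ be independent Gaussians. We first choose a random covariance and a trigger such that

$$
\Pr(\|\hat s_t-s_t\|\ge c\mathcal R)\ge1/24\qquad(t<T). \tag{6}
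$$

*Case $\sigma^2\ge\sum_ir_i$.* Fix the covariance and use the trigger $-z_t$, where $z_t=P_d^\perp s_t$. Its expected norm is at most $\sigma\le B$. The vector $z_t$ is symmetric and independent of $\hat s_t$. So, given $\|z_t\|$, the error is at least $\|z_t\|$ with probability at least $1/2$. The Paley–Zygmund inequality gives $\Pr(\|z_t\|^2\ge\sigma^2/2)\ge1/12$, proving (6).

*Case $\sigma^2<\sum_ir_i$.* Let $\eta=1/100$ and $\alpha_i=\eta\sqrt{r_i}/B$. Then $\|\alpha\|\le\eta$ and

$$
\frac{\alpha_i^2}{\lambda_i}\le\frac{\eta^2}{MB^2},\qquad
\frac{\alpha_i^2h_i^2}{\lambda_i}\le\frac{\eta^2\lambda}{n},\qquad
d\alpha_i^4\le1. \tag{7}
$$

For the last inequality, note that $d\lambda\le B^2$. If $\lambda_i\le2\lambda$, the first inequality gives $\alpha_i^2\le2\eta^2/d$. Otherwise $h_i\ge\lambda_i/2$, and multiplying the first two gives $\alpha_i^4\le4\eta^4/d$.

Draw $\omega$ uniformly from $\{\pm1\}^d$. Put $\vartheta_i=\omega_i\alpha_i$ and $\beta=\sqrt{1-\|\alpha\|^2}$. Take the eigenvectors $u_j$ to be the columns of the orthogonal matrix

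$$
U=\begin{pmatrix}I-\vartheta\vartheta^\top/(1+\beta)&\vartheta\\-\vartheta^\top&\beta\end{pmatrix}\oplus I .
$$

Write a state as $s=\sum_j\sqrt{\lambda_j}\,\xi_ju_j$ with $\xi$ standard Gaussian. The trigger is $B\xi_{d+1}u_{d+1}$, a linear function of $s$ with expected norm at most $B$. The observation $y$ is Gaussian with the same eigenvectors, and with $\lambda$ in position $d+1$ replaced by $(B+\sqrt\lambda)^2\in[\lambda_1,4B^2]$. Coordinates beyond $d+1$ carry no information on $\omega$, so we ignore them.

Flipping $\omega_i$ reflects coordinate $i$ in both laws. For a covariance $\Gamma=U\operatorname{diag}(\mu)U^\top$, the KL divergence between $N(0,\Gamma)$ and its reflection is

$$
2\big(\Gamma_{ii}(\Gamma^{-1})_{ii}-1\big)=2\sum_{j<l}q_jq_l\frac{(\mu_j-\mu_l)^2}{\mu_j\mu_l},\qquad q_j=U_{ij}^2. \tag{8}
$$

Here $q_i\le1$, $q_{d+1}=\alpha_i^2$, and $q_j\le\alpha_i^2\alpha_j^2$ for the other $j\le d$. We split the sum into two parts.

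- For $j<l\le d$ we have $|\lambda_j-\lambda_l|\le h_j$, so (7) gives
$$\alpha_j^2\alpha_l^2\frac{(\lambda_j-\lambda_l)^2}{\lambda_j\lambda_l}\le\frac{\eta^4}{dnM}.$$
At most $d$ such pairs contain $i$, and the others carry an extra factor $\alpha_i^4\le1/d$. Together they contribute at most $2\eta^4/(nM)$.
- The pairs $(j,d+1)$ contribute at most
$$(1+d\alpha_i^4)\max_{j\le d}\alpha_j^2\frac{(\lambda_j-\mu_{d+1})^2}{\lambda_j\mu_{d+1}}.$$
By (7), this is at most $2\eta^2/n$ for a clean sample and $8\eta^2/M$ for an observation.

The total divergence from $n$ samples and at most $M$ observations is therefore at most $28\eta^2$. By Pinsker's inequality, every test for $\omega_i$ errs with probability at least $0.48$.

An accurate sanitizer would provide such a test. With subscripts now denoting coordinates,

$$
y_i-s_i=B\xi_{d+1}\omega_i\alpha_i,\qquad
y_{d+1}=\beta(B+\sqrt\lambda)\xi_{d+1}-\sum_{j\le d}\vartheta_j\sqrt{\lambda_j}\,\xi_j .
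$$

The last sum has standard deviation at most $\eta B$. With probability at least $0.9$, its absolute value is below $0.09B$ and $|\xi_{d+1}|\ge0.1$. On that event $y_{d+1}$ and $\xi_{d+1}$ have the same sign. Then the test $\operatorname{sign}((y_i-\hat s_i)y_{d+1})$ is correct unless $|\hat s_i-s_i|\ge B\alpha_i/10$.

Hence the event $A_i=\{|\hat s_i-s_i|\ge B\alpha_i/10\}$ has probability at least $1/3$. The variable $Z=\sum_i\alpha_i^2\mathbf 1_{A_i}/\|\alpha\|^2$ lies in $[0,1]$, so $\Pr(Z\ge1/6)\ge1/6$. Since $\|\hat s-s\|\ge\frac\eta{10}\sqrt{Z\sum_ir_i}$, this proves (6).

*From state error to value.* Let the action set be $\{\pm1\}^D\times\mathbb Z$ and fix $\zeta>0$. At state $s$, the policy $\pi^\dagger$ draws $w\in\{\pm1\}^D$ and $\chi\in[0,1]$ uniformly and plays

$$
\Big(w,\ \big\lfloor\big(\tfrac L2\langle w,s\rangle+\chi\big)/\zeta\big\rfloor\Big).
$$

This policy does not depend on $\omega$. It satisfies Assumption 2 because

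$$
\|\pi^\dagger(s)-\pi^\dagger(s')\|_1\le L\,\mathbb E_w|\langle w,s-s'\rangle|\le L\|s-s'\|.
$$

Call an action *fatal* at $s$ if $\pi^\dagger(s)$ gives it probability zero. A fatal action earns nothing and leads to the origin, which is absorbing with reward zero. From a nonzero state, every other action earns $1$ and leads to a fresh Gaussian state. The initial state is also Gaussian. Thus $\pi^\dagger$ is optimal, $V^*=H$, and the occupancy is the chosen Gaussian. Both triggers above vanish at the origin, so Assumption 3 holds.

An action drawn from $\pi^\dagger(\hat s)$ is fatal at $s$ with probability at least

$$
\mathbb E_w\min\{1,\tfrac L2|\langle w,\hat s-s\rangle|\}-\zeta\ \ge\ c\min\{1,L\|\hat s-s\|\}-\zeta,
$$

again by Paley–Zygmund. For small enough $\zeta$, each step with the error in (6) is therefore fatal with probability at least $q=c'\min\{1,L\mathcal R\}$.

Generate the first $T$ Gaussian states and their sanitized versions in advance. The episode follows them until its first fatal action. Let $W$ be the fraction of these steps with the error in (6). Given these sequences, a fatal action occurs with probability at least

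$$
1-e^{-qWT}\ge\tfrac W2\min\{1,qT\}.
$$

It costs at least $\gamma^{T-1}H\ge H/2$. Hence

$$
\mathrm{Loss}(\phi,f)\ge c\min\{H,LH^2\mathcal R\}\;\mathbb E[W\mid\text{samples}].
$$

By (6), some fixed instance has $\mathbb EW\ge1/24$. On it, $\mathbb E[W\mid\text{samples}]\ge1/48$ with probability at least $1/48$. $\square$

### 5.2 The cost of not knowing $d$

The proof of Theorem 2 bounds the state error by $C\ell\bar{\mathcal R}_d$ plus a remainder of order $e^{-c\ell^2}$. This trade-off cannot be improved in general, even when $\Sigma$ is known. Take $s\sim N(0,\mathrm{diag}(2,1,0))$, for which $\bar{\mathcal R}_2=0$ and $\bar{\mathcal R}_1\to1$ as $n\to\infty$.

**Proposition 4.** *For this distribution, any sanitizer $\phi$ and any $\ell\ge2$:*

*(a) If $\mathbb E\|\phi(s)-s\|\le e^{-\ell^2}/4$, then $\mathbb E\|\phi(s+\ell u_2)-s\|\ge\ell/4$.*

*(b) If $\phi$ is linear and $\mathbb E\|\phi(s)-s\|\le1/4$, then $\mathbb E\|\phi(s+Bu_2)-s\|\ge B/2$ for every $B>0$.*

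Part (b) shows that no projection or linear spectral filter can replace clipping.

**Proof.** (a) Let $A=\{y:\|\phi(y)-y\|>1\}$, so that $\Pr(s\in A)\le e^{-\ell^2}/4$. The likelihood ratio of $s+\ell u_2$ to $s$ has second moment $e^{\ell^2}$. Cauchy–Schwarz gives $\Pr(s+\ell u_2\in A)\le1/2$. Outside this event the error is at least $\ell-1\ge\ell/2$.

(b) Jensen's inequality, conditional on the second coordinate, gives $\sqrt{2/\pi}\,\|\phi(u_2)-u_2\|\le1/4$. So $\|\phi(u_2)\|\ge1/2$. By Jensen again, the expected error under the trigger is at least $B\|\phi(u_2)\|$. $\square$

## 6 Conclusion

With $n$ clean samples, the defensible directions are those whose variance exceeds $\lambda_{d+1}$ by more than about $B\sqrt{\lambda_{d+1}/n}$. This determines the minimax loss for each spectrum, and clipping nearly attains it without locating the boundary.

Three cases remain open. For $d\ll n\ll d^2$, our bounds can differ by a factor of up to $d/\sqrt n$. For attackers who see the clean samples, we have no matching lower bound. Finally, the lower bounds concern sanitizers, which change only the input of the policy, and do not cover defenses that alter the policy itself.

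## References

[1] S. K. Bharti, X. Zhang, A. Singla, X. Zhu. Provable defense against backdoor policies in reinforcement learning. NeurIPS, 2022.

[2] M. R. Uddin, F. Lotfi, T. Seyfi, F. Afghah. ORAN-DEFEND: Subspace detection and sanitization of backdoor DRL xApps in Open RAN. arXiv:2607.06647.

[3] S. Vyas, C. Hicks, V. Mavroudis. Mitigating deep reinforcement learning backdoors in the neural activation space. arXiv:2407.15168.

[4] E. Rathbun, A. Oprea, C. Amato. Adversarial inception backdoor attacks against reinforcement learning. arXiv:2410.13995.

[5] S.-A. Chen et al. Plan2Cleanse: Test-time backdoor defense via Monte-Carlo planning in deep reinforcement learning. arXiv:2605.09638.

[6] J. Guo, H. Huang. PolicyGuard: Towards test-time and step-level adversary (backdoor) defense for reinforcement learning agent. arXiv:2606.12896.

[7] A. Loukas. How close are the eigenvectors of the sample and actual covariance matrices? ICML, 2017.

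[8] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.

[9] V. Koltchinskii, K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. Ann. Inst. H. Poincaré Probab. Statist., 2016.

[10] G. Li, C. Cai, H. V. Poor, Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

[11] M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. Adv. Math., 2023.

[12] M. Reiß, M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist., 2020.

[13] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. Ann. Inst. H. Poincaré Probab. Statist., 2022.

[14] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.

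[15] H. Wang, Z. Xiang, D. J. Miller, G. Kesidis. Improved activation clipping for universal backdoor mitigation and test-time detection. arXiv:2308.04617.

[16] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist., 1996.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

## Appendix

**Lemma 1 (From state error to loss).** *Run $\pi^\dagger$ on the true states, and compute the triggers $f_t$ without applying them. Let $(s,v)=(s_t,f_t)$ at an independent time $t$ with law $(1-\gamma)\gamma^t$. For every fixed $\phi$,*

$$
\mathrm{Loss}(\phi,f)\le LH^2\,\mathbb E\|\phi(s+v)-s\| .
$$

**Proof.** Let $Q_t\in[0,H]^{\mathcal A}$ be the vector of action values of the sanitized, attacked agent after the history at time $t$. The performance difference identity for history-dependent policies [1, Appendix] states that

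$$
\mathrm{Loss}(\phi,f)=\sum_t\gamma^t\,\mathbb E\big\langle\pi^\dagger(s_t)-\pi^\dagger(\phi(s_t+f_t)),\,Q_t\big\rangle,
$$

with expectations taken along the clean run. Apply Hölder's inequality and Assumption 2. $\square$

The law of $(s,v)$ does not involve $\phi$, even when $f$ reacts to the agent's actions.

**Lemma 2 (Standard concentration bounds).** *Let Assumption 1 hold, let $\Delta=\hat\Sigma-\Sigma$, and let $2\le p\le n$.*

*(a) For fixed vectors $a,x$, $\ \|a^\top\Delta x\|_p^2\le C(p/n)(a^\top\Sigma a)(x^\top\Sigma x)$.*

*(b) Fix a matrix $A$ with $\|A\Sigma A^\top\|\le1$, and put $z=(\operatorname{tr}(A\Sigma A^\top)+p)/n$. With probability at least $1-2e^{-p}$, $\ \|A\Delta A^\top\|\le C(\sqrt z+z)$.*

Part (a) is Bernstein's inequality for products of sub-Gaussian variables [17, Lemma 2.7.7 and Theorem 2.8.1]. Part (b) is the effective-rank bound of [18] applied to $As$; see also [17, Theorem 9.2.4 and Exercise 9.2.5].

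**Lemma 3 (The good event).** *In the setting of Theorem 1, let $Q=\hat P_k$ and $\tau=\sum_{i>k}\lambda_i$. Then $\tau\le C\mathcal R^2$. There is an event $G$ of probability at least $1-3e^{-p}$ on which:*

*(a) $\operatorname{tr}((I-Q)\hat\Sigma)\le C\tau$ and $\operatorname{tr}((I-Q)\Sigma)\le C\tau$.*

*If $k\ge1$, put $S=\Sigma+\lambda_kI$ and $N=\operatorname{tr}(\Sigma S^{-1})$. Then on $G$ also:*

*(b) $\|S^{-1/2}\Delta S^{-1/2}\|\le C\sqrt{N/m}$;*

*(c) $\hat\lambda_k\ge\lambda+h_k/2$;*

*(d) $x^\top Sx\le6\,x^\top\hat\Sigma x$ for all $x$ in the range of $Q$.*

**Proof.** Consider $k<i\le d$. If $\sigma^2/m\le g$, then $h_i\le2C_1g$, so $\lambda_i\le4C_1^2r_i$. Otherwise $\sigma^2/m>g\ge\sigma\sqrt{\lambda/m}$, so $\lambda<\sigma^2/m$ and $\lambda_i\le(2C_1+1)\sigma^2/m$. Summing over $i$ and using $m\ge d$ gives $\tau\le C\mathcal R^2$.

Let $\hat\tau=\operatorname{tr}(P_k^\perp\hat\Sigma)$. Lemma 2(a) gives $\|\hat\tau\|_p\le C\tau$, so $\hat\tau\le eC\tau$ except with probability $e^{-p}$. This proves the lemma when $k=0$.

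Now let $k\ge1$. From $N=\sum_i\lambda_i/(\lambda_i+\lambda_k)$ we get

$$
\tfrac12\le N\le\min\{B^2/\lambda_k,\ d+\sigma^2/\lambda_k\}.
$$

Hence $(N+p)/n\le3N/m\le3/C_0+3/C_1$. Lemma 2(b) with $A=S^{-1/2}$ gives (b) except with probability $2e^{-p}$, with a constant that does not depend on $C_0$ or $C_1$. Let $G$ be the intersection of the two events. Write $\rho$ for the bound in (b). For large $C_0$ and $C_1$,

$$
\rho\le1/8,\qquad\rho\lambda\le Cg\le h_k/8 .
$$

On $E_k$ we have $S\preceq2\Sigma$, so

$$
x^\top\hat\Sigma x\ge(1-2\rho)\,x^\top\Sigma x\qquad(x\in E_k). \tag{9}
$$

By the Courant–Fischer theorem, $\hat\lambda_k\ge(1-2\rho)(\lambda+h_k)\ge\lambda+h_k/2$. This is (c).

Part (b) also gives $S\preceq2(\hat\Sigma+\lambda_kI)$. Since $\lambda_k\le2\hat\lambda_k$ by (c), part (d) follows.

Finally, apply (9) to $P_kx=x-P_k^\perp x$ for arbitrary $x$. This gives

$$
P_k\Sigma P_k\preceq2P_k\hat\Sigma P_k\preceq4\hat\Sigma+4P_k^\perp\hat\Sigma P_k^\perp .
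$$

Among rank-$k$ projectors, $Q$ captures the most empirical variance, so $\operatorname{tr}((I-Q)\hat\Sigma)\le\hat\tau$. Taking traces of the last display against $I-Q$ gives $\operatorname{tr}((I-Q)\Sigma)\le\tau+8\hat\tau$. This proves (a). $\square$
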